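# Auditing the Deep Neural Newsvendor: Minimax Rates for Measuring Excess Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately data can reveal the excess risk of a trained newsvendor policy, such as a deep neural network. This amounts to estimating the cost of an oracle whose policy is unknown. We assume $n$ independent uncensored observations, a fixed number $p$ of features, and feature and demand densities bounded above and below. The conditional quantile is $\beta$-Hölder. The conditional demand density is $\gamma$-Hölder in the demand level, $0\le\gamma\le1$, and need not be continuous in the features. For known $\beta$, we estimate the excess risk $\mathcal E$ of any independently trained policy with error $\sqrt{\mathcal E/n}+n^{-\alpha}$, up to logarithmic factors, where
$$\alpha=\min\Big\{\frac{4\beta}{4\beta+p},\ \frac{2\beta}{p},\ \frac{(2+\gamma)\beta}{2\beta+p}\Big\}.$$
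We prove that this exponent cannot be improved. For every $\gamma>0$, it exceeds the optimal learning exponent $2\beta/(2\beta+p)$. The oracle cost admits root-$n$ confidence intervals when $\beta>p/(2+2\gamma)$ and cannot be estimated at the root-$n$ rate when $\beta<p/(2+2\gamma)$. For Lipschitz demand densities, this halves the smoothness required by plug-in inference.

## 1. Introduction

A newsvendor who observes features before ordering would like to stock a conditional quantile of demand. Han, Hu, and Shen (2023) learn this quantile with a deep neural network (DNN). They assess the result by its *excess risk*, the amount by which its expected cost exceeds that of an oracle who knows the demand distribution. For a $\beta$-smooth quantile and $p$ features, the best worst-case excess risk has order $n^{-2\beta/(2\beta+p)}$.

Their motivating concern is whether a black box has found the right decision. A worst-case rate does not settle this for the network a firm has actually trained. The firm needs to know how much that network loses. If the loss is large, further tuning may pay. If it is small, the remaining cost is due to demand uncertainty that these features cannot remove.

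The excess risk, however, is not observable. Han et al. compute it in simulations, where the oracle is known. On their supermarket data, they compare the DNN with rival methods instead. Such a comparison understates the DNN's excess risk by the excess risk of the rival. In the worst case, this blind spot has order $n^{-2\beta/(2\beta+p)}$, the same order as the quantity being measured.

We determine how far the blind spot can be reduced. We work with independent data and with densities bounded above and below. The answer depends on a parameter that plays no role in the learning rate: the Hölder exponent $\gamma$ of the conditional demand density as a function of the demand level.

First, we construct a statistic that reproduces the oracle's average cost on a hold-out sample to within $n^{-\alpha}$, up to logarithmic factors (Theorem 1). When $\gamma>0$, this is polynomially smaller than the worst-case excess risk of any learning method. The statistic does not use the audited policy. It therefore measures that policy's stochastic, approximation, and optimization errors together.

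Second, we show that each of the three terms in $\alpha$ is necessary, even when the features are known to be uniform (Theorem 2). In particular, when $\gamma=0$, measuring the excess risk has the same exponent as learning the policy.

Third, we locate the threshold for root-$n$ inference on the oracle cost at $\beta=p/(2+2\gamma)$ (Theorems 2 and 3). Plug-in inference needs $\beta>p/2$. With Lipschitz demand densities, which Han et al. assume for their lower bound, $\beta>p/4$ suffices. In that case one estimator attains the optimal exponent for the oracle cost at all $\beta$ up to a chosen limit (Theorem 4).

On the technical side, we run a linearized stochastic gradient method on successively finer partitions, well past the resolution at which a policy can be learned. The iterates become noisier, but their *means* keep approaching the oracle. Two independent runs let us estimate the cost of the mean policy without observing it. The main obstacle is the kink in the newsvendor loss. The curvature of the risk is a conditional density, which must be estimated in cells that hold very few observations. We handle this by giving each increment of the iteration its own density bandwidth, which it keeps in all later steps.

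## 2. Literature Review

Our work draws on three streams of research.

The first concerns learning newsvendor decisions. Ban and Rudin (2019) study linear and kernel rules, and Chen and Ma (2024) survey the problem without features. Padilla et al. (2022), Han et al. (2023), and Luo et al. (2026) give rates for neural quantile estimators. These results bound the excess risk over a class of distributions. They do not estimate it for the distribution at hand.

The second concerns optimal values and optimality gaps. Mak et al. (1999) bound the gap of a candidate solution to a stochastic program. Siegel and Wagner (2021) correct the bias of estimated newsvendor profit in a parametric model. Bertsimas and Kallus (2020) measure the operational value of features through attainable costs. With nonparametric policies, the standard approach evaluates a fitted policy on held-out data; see Williamson et al. (2023) and, for conditional quantiles, Dorn et al. (2025). Root-$n$ inference then requires an excess risk of $o(n^{-1/2})$, which here means $\beta>p/2$.

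The third and closest stream is nonparametric functional estimation. The exponent $4\beta/(4\beta+p)$ and the threshold $p/4$ are classical for quadratic functionals (Bickel and Ritov 1988, Birgé and Massart 1995). The same exponent governs specification tests, including those for median regression (Horowitz and Spokoiny 2002). Under squared loss, the oracle cost is the expected conditional variance. Robins et al. (2008) estimate it with higher-order influence functions. Liu et al. (2017) and Newey and Robins (2018) reach the root-$n$ rate for $\beta>p/4$ without a smooth feature density. In that literature, the exponent $2\beta/p$ is associated with an unknown, rough feature density.

Those estimators use the exactly quadratic form of the risk. The newsvendor risk is not quadratic, and its curvature is an additional unknown density. As a result, the exponent $2\beta/p$ persists under a known feature distribution, and a further regime appears when $\gamma<1$. To our knowledge, the minimax rate for this problem was not previously known.

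We borrow several devices. Refining a partition after a fixed number of iterations comes from cascadic multigrid (Bornemann and Deuflhard 1996). Replacing an inverse by products of independent estimates appears in Agarwal et al. (2017) and Kong and Valiant (2018). The latter also show, for linear models, that the best attainable risk can be easier to estimate than the best predictor. Our pilot follows Chaudhuri (1991). Our lower bounds use the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3. Newsvendor Audit with Feature Data

### 3.1. Feature-Based Newsvendor Problem

Let $X\in[0,1]^p$ be the features and $D\in[0,1]$ the demand. Scale the unit underage and overage costs to $\rho\in(0,1)$ and $1-\rho$. The loss from ordering $y$ is
$$\ell(y,d)=\rho(d-y)^++(1-\rho)(y-d)^+.$$
A policy is a measurable map $q:[0,1]^p\to[0,1]$, with risk $\mathcal R(q)=\mathbb E\,\ell(q(X),D)$. The oracle orders the conditional $\rho$-quantile $f_\rho$. Our targets are
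$$\theta=\mathcal R(f_\rho)\qquad\text{and}\qquad \mathcal E(q)=\mathcal R(q)-\theta .$$
We observe $n$ independent copies of $(X,D)$. The audited policy $q$ is fixed. If it was trained on separate data, all statements hold conditionally on those data.

Write $\lfloor\beta\rfloor$ for the largest integer strictly below $\beta$. The Hölder class $\mathcal H^\beta(B_0)$ consists of functions on $[0,1]^p$ whose derivatives through order $\lfloor\beta\rfloor$ are bounded by $B_0$, and whose derivatives of that order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $B_0$.

**Assumption 1.** Fix $\beta>0$, $\gamma\in[0,1]$, $A\ge2$, and $B_0\ge1$.

(i) $X$ has a density $\mu$ with $1/A\le\mu\le A$ on $[0,1]^p$.

(ii) Given $X=x$, demand has a density $\pi(\cdot|x)$ such that, for all $y,y'\in[0,1]$,
$$1/A\le\pi(y|x)\le A,\qquad |\pi(y|x)-\pi(y'|x)|\le A|y-y'|^\gamma.$$

(iii) $f_\rho\in\mathcal H^\beta(B_0)$.

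Let $\mathcal P$ be the set of these distributions. Neither density has to be continuous in $x$. For $\gamma=0$, the second condition in (ii) is automatic. For $\gamma=1$, the conditions are essentially those of Theorem 4 in Han et al. (2023), with a lower bound on $\mu$ added.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed model and tuning constants.

### 3.2. Estimating the Oracle Cost

Choose an integer degree $m\ge\lfloor\beta\rfloor$ and two levels $I\le J$. Let $V_j$ be the space of functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$ under Lebesgue measure, and let $\Pi_j(x,x')$ be its kernel.

Set $\eta=A^{-2}$ and $\kappa=1-A^{-4}$. Let $k$ be the smallest integer with $\kappa^k\le2^{-(m+2+p/2)}$. We take $k$ steps at each level, for a total of $T=k(J-I+1)$ steps. Define
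$$N=\Big\lceil \frac{n}{(\log n)^2}\Big\rceil,\qquad j(t)=I+\lceil t/k\rceil-1,\qquad \nu_t=\frac{2^{j(t)p}}N,\qquad \tau_t=\nu_t(\log n)^3 .$$
Here $1/\nu_t$ is the average number of observations per cube at step $t$, and $\tau_t$ is a bandwidth.

We always take $2^{Jp}\le N$, so $T=O(\log n)$. Set aside $2T+2$ disjoint batches of size $N$. The remaining $n_0=n(1-o(1))$ observations form the hold-out sample. Write $\widehat{\mathcal R}(q)$ for the average loss of $q$ on that sample.

**Step 1: Pilot.** Minimize the empirical loss over $V_I$ on one batch. Clip the minimizer to $[0,1]$ and call it $g$. For an observation $(X_i,D_i)$, define a score and curvature weights by
$$S_i=\rho-\mathbf 1\{D_i\le g(X_i)\},\qquad W_{t,i}=\frac{\mathbf 1\{|D_i-g(X_i)|\le\tau_t\}}{2\tau_t}.$$

**Step 2: Increments.** For $t=1,\dots,T$, use a fresh batch $\mathcal B_t$ to compute
$$\Delta_t(x)=\frac\eta N\sum_{i\in\mathcal B_t}\Pi_{j(t)}(x,X_i)\Big[S_i-\sum_{s<t}W_{s,i}\,\Delta_s(X_i)\Big].\tag{1}$$
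Repeat this with the same pilot and $T$ other batches to obtain $\Delta'_1,\dots,\Delta'_T$.

**Step 3: Correction.** On the last batch $\mathcal B$, compute
$$\widehat G=\frac1N\sum_{i\in\mathcal B}\Big[S_i\sum_t\Delta_t(X_i)-\frac12\sum_{s,t}W_{s\wedge t,i}\,\Delta_s(X_i)\Delta'_t(X_i)\Big],\tag{2}$$
where $s\wedge t=\min\{s,t\}$. Let $[\widehat G]$ be its value clipped to $[0,1]$. Report
$$\widehat\theta=\widehat{\mathcal R}(g)-[\widehat G],\qquad \widehat{\mathcal E}(q)=\widehat{\mathcal R}(q)-\widehat\theta .$$

The correction $\widehat G$ estimates the pilot's own excess risk. Step 1 is a linear program on each cube. Steps 2 and 3 take $O(NT^2)=O(n)$ arithmetic operations.

## 4. Theoretical Guarantees: Minimax Rates for the Audit

### 4.1. Upper Bound

We first bound the error for general levels and then balance the terms. Write $\|Y\|_{L^2(P)}=(\mathbb EY^2)^{1/2}$.

**Proposition 1.** *Suppose Assumption 1 holds with $\gamma>0$. Fix $c_1>0$, and let $I\le J$ satisfy $n^{c_1}\le2^{Ip}\le n^{1-c_1}$ and $2^{Jp}\le N/(\log n)^4$. Put $\delta_0=2^{-\beta I}+(2^{Ip}/N)^{1/2}$. For $n\ge C$,*
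$$\big\|\widehat\theta-\widehat{\mathcal R}(f_\rho)\big\|_{L^2(P)}\le C(\log n)^C\,\delta_0^2\Big(\delta_0^\gamma+2^{-2\beta(J-I)}+2^{(J/2-I)p}\Big).$$

The factor $\delta_0^2$ is the order of the pilot's excess risk bound. The three terms in parentheses come from the quadratic approximation of the risk, the finest resolution, and the variance of the correction. Define
$$\alpha=\min\Big\{\frac{4\beta}{4\beta+p},\ \frac{2\beta}{p},\ \frac{(2+\gamma)\beta}{2\beta+p}\Big\}.\tag{3}$$

**Theorem 1 (Upper Bound for the Audit Error).** *Suppose Assumption 1 holds. Take $m=\lfloor\beta\rfloor$, and let $I$ and $J$ be the largest integers with*
$$2^I\le N^{1/(2\beta+p)},\qquad 2^J\le\min\big\{N^{2/(4\beta+p)},\ (N/(\log n)^4)^{1/p}\big\}.$$
*If $\gamma=0$, set $\widehat G=0$. Then, for $n\ge C$,*
$$\big\|\widehat\theta-\widehat{\mathcal R}(f_\rho)\big\|_{L^2(P)}\le C(\log n)^Cn^{-\alpha}.\tag{4}$$
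*Consequently, for every fixed policy $q$,*
$$\|\widehat\theta-\theta\|_{L^2(P)}\le Cn^{-1/2}+C(\log n)^Cn^{-\alpha},\tag{5}$$
$$\|\widehat{\mathcal E}(q)-\mathcal E(q)\|_{L^2(P)}\le C\sqrt{\mathcal E(q)/n}+C(\log n)^Cn^{-\alpha}.\tag{6}$$

When $\gamma>0$, every term in (3) exceeds $2\beta/(2\beta+p)$. Dividing (6) by $\mathcal E(q)$ gives the following.

**Corollary 1.** *Under Assumption 1 with $\gamma>0$, the ratio $\widehat{\mathcal E}(q)/\mathcal E(q)$ converges to one in mean square at a polynomial rate. The convergence is uniform over $\mathcal P$ and over fixed policies with $\mathcal E(q)\ge n^{-2\beta/(2\beta+p)}$.*

No smoothness or complexity restriction is placed on $q$. It may be an overparameterized network whose training was stopped early.

### 4.2. Lower Bound: An Optimal Exponent

Let $\mathcal P_0\subset\mathcal P$ be the subclass with uniform features. Let $q_0\equiv\rho$ be the policy that always orders $\rho$. Infima below range over all estimators based on $n$ observations.

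**Theorem 2 (Lower Bound for the Audit Error).** *Fix the parameters in Assumption 1, and let $\iota>0$ and $M>0$.*

*(a) The exponent in (6) cannot be increased:*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal E}}\ \sup_{P\in\mathcal P_0}P\Big(|\widetilde{\mathcal E}-\mathcal E(q_0)|>M\sqrt{\mathcal E(q_0)/n}+n^{-\alpha-\iota}\Big)\ge\frac12 .$$

*(b) For all large $n$,*
$$\inf_{\widetilde\theta}\sup_{P\in\mathcal P_0}\mathbb E|\widetilde\theta-\theta|\ge c\max\{n^{-1/2},\,n^{-\alpha-\iota}\}.$$

*(c) For all large $n$, every learned policy $\widetilde q$ satisfies $\sup_{P\in\mathcal P_0}\mathbb E\,\mathcal E(\widetilde q)\ge cn^{-2\beta/(2\beta+p)}$.*

Part (c) is the familiar learning bound. We include it so that learning and auditing are compared on the same class.

By (5) and part (b), the minimax error for the oracle cost is $n^{-\min\{\alpha,1/2\}+o(1)}$. It has three regimes.

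| Smoothness of the quantile | Minimax exponent for $\theta$ | Obstacle |
|---|---|---|
| $\beta\le\gamma p/4$ | $2\beta/p$ | The demand density varies between neighboring observations. |
| $\gamma p/4\le\beta\le p/(2+2\gamma)$ | $(2+\gamma)\beta/(2\beta+p)$ | The demand density varies within the uncertainty about the quantile. |
| $\beta\ge p/(2+2\gamma)$ | $1/2$ | Sampling noise. |

For $\gamma=1$, the middle regime disappears, and $\alpha$ is the smaller of the first two terms in (3). The hard instances for those terms have densities whose derivatives in $y$ of every order are bounded uniformly in $n$. Smoothness in the demand level beyond Lipschitz continuity therefore does not improve the exponent.

## 5. Extensions and Further Discussions

### 5.1. Confidence Intervals for the Oracle Cost

Let $\widehat\varsigma^2$ be the sample variance of $\ell(g(X_i),D_i)$ on the hold-out sample.

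**Theorem 3 (Root-$n$ Inference).** *Suppose Assumption 1 holds with $\beta>p/(2+2\gamma)$. For the estimator of Theorem 1, $\sqrt n(\widehat\theta-\theta)/\widehat\varsigma$ converges in distribution to a standard normal variable, uniformly over $\mathcal P$. The asymptotic variance of $\sqrt n(\widehat\theta-\theta)$ is $\operatorname{Var}\ell(f_\rho(X),D)$.*

This is the variance a firm would obtain if it were handed the oracle policy and averaged its losses. By Theorem 2(b), no uniform root-$n$ estimator exists when $\beta<p/(2+2\gamma)$.

Let $\mathrm{ES}_\rho(X)=\mathbb E[D\mid D\ge f_\rho(X),X]$. Since $\ell(y,d)=(1-\rho)(y-d)+(d-y)^+$, we have
$$\theta=(1-\rho)\big(\mathbb E\,\mathrm{ES}_\rho(X)-\mathbb ED\big).$$
The same threshold thus governs root-$n$ estimation of the average conditional expected shortfall.

### 5.2. Unknown Smoothness

For Lipschitz demand densities, the levels can be chosen without knowing $\beta$.

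**Theorem 4 (Adaptation to Smoothness).** *Fix $m\ge0$. Let $I$ and $J$ be the largest integers with $2^{Ip}\le N^{2/3}$ and $2^{Jp}\le N/(\log n)^4$. If Assumption 1 holds with $\gamma=1$ and any $\beta\in(0,m+1]$, then for $n\ge C$,*
$$\|\widehat\theta-\theta\|_{L^2(P)}\le C(\log n)^C\,n^{-\min\{1/2,\ 2\beta/p\}}.$$

By Theorem 2(b), this exponent is optimal for each such $\beta$.

## 6. Conclusion

Under Assumption 1, we have determined the minimax exponents for estimating the oracle newsvendor cost and the excess risk of a given policy. If the demand density has any Hölder regularity in the demand level, the loss of a policy can be measured on a finer scale than any learning method can guarantee.

The results are asymptotic in $n$ with $p$ fixed. We have not optimized the constants or tested the estimator numerically. Apart from the root-$n$ rate for $\theta$, the bounds match in the exponent only, and we do not decide whether that rate is attained exactly at $\beta=p/(2+2\gamma)$. Censored demand, dependent data, and feature densities that approach zero are not covered.

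---

# Online Appendix

## EC.1. Auxiliary Results

Write $f=f_\rho$, and let $F(\cdot|x)$ be the conditional distribution function of demand. The notation $u\lesssim v$ means $u\le C(\log n)^Cv$. We take $n$ large throughout. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_2$ refer to Lebesgue measure.

We use three standard facts about piecewise polynomials:

- The kernel $\Pi_j(x,x')$ is bounded by $C2^{jp}$ and vanishes unless $x$ and $x'$ share a cube.
- If $v\in V_j$ and $x$ lies in the level-$j$ cube $Q$, then $v(x)^2\le C2^{jp}\int_Qv^2$.
- Taylor polynomials approximate $f$ within $C2^{-\beta j}$ on each cube. Hence $\|f-\Pi_jf\|_2\le C2^{-\beta j}$.

The derivative of the conditional expected loss at $y$ is $F(y|x)-\rho$. Thus every policy satisfies
$$\mathcal E(q)=\mathbb E\int_{f(X)}^{q(X)}\big(F(y|X)-\rho\big)dy,\qquad \frac{\mathbb E(q-f)^2}{2A}\le\mathcal E(q)\le\frac{A\,\mathbb E(q-f)^2}{2},\tag{EC.1}$$
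where $q$ and $f$ are evaluated at $X$. The same statements hold conditionally on $X$.

The quantile $f(x)$ is at distance at least $\min\{\rho,1-\rho\}/A$ from $0$ and $1$. If we extend $\pi$ by zero outside $[0,1]$, it follows that
$$|\pi(y|x)-\pi(f(x)|x)|\le C|y-f(x)|^\gamma\quad\text{for all }y\in\mathbb R.\tag{EC.2}$$

**Lemma EC.1 (Pilot).** *Suppose Assumption 1 holds and $n^{c_1}\le2^{Ip}\le n^{1-c_1}$. Let $\delta=C_0\delta_0\sqrt{\log n}$ for a sufficiently large constant $C_0$. With probability at least $1-n^{-2}$, we have $g\in V_I$ and $\|g-f\|_\infty\le\delta$.*

*Proof.* Fix a level-$I$ cube $Q$, and let $v_*$ be the Taylor polynomial of $f$ at its center. For a polynomial $v$ of degree at most $m$, let $\widehat H(v)$ be the pilot-batch average of
$$2^{Ip}\,\mathbf 1\{X\in Q\}\,\big[\ell(v(X),D)-\ell(v_*(X),D)\big].$$
Consider the sphere $\sup_Q|v-v_*|=\delta/2$. Since $\delta\to0$, these polynomials take values in $[0,1]$ on $Q$. By (EC.1) and equivalence of polynomial norms,
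$$\mathbb E\widehat H(v)\ge c\delta^2-C2^{-2\beta I}\ge c'\delta^2.$$
Each summand is bounded by $2^{Ip}\delta$ and has variance at most $A2^{Ip}\delta^2$. Bernstein's inequality gives
$$P\big(\widehat H(v)\le c'\delta^2/2\big)\le\exp(-cN2^{-Ip}\delta^2)\le n^{-cC_0^2}.$$

The map $\widehat H$ is $n$-Lipschitz in the supremum norm, and $\delta^2\ge1/n$. The sphere has an $n^{-3}$-net of size $n^C$. For large $C_0$, a union bound over nets and cubes shows that $\widehat H>0$ on every sphere with probability at least $1-n^{-2}$.

Since $\widehat H$ is convex and $\widehat H(v_*)=0$, every minimizer then lies inside the sphere. It is within $\delta$ of $f$, so clipping has no effect. ∎

For the rest of this section and for Steps 1–3 of the next, assume the hypotheses of Proposition 1 and condition on a pilot satisfying Lemma EC.1. Abbreviate $P_t=\Pi_{j(t)}$. Put $r=f-g$ and
$$w(x)=\mu(x)\pi(f(x)|x),\qquad a(x)=\mu(x)\mathbb E[S|X=x],\qquad w_t(x)=\mu(x)\mathbb E[W_t|X=x].$$
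Then $A^{-2}\le w\le A^2$, $0\le w_t\le A^2$, and $\|a\|_\infty\le A^2\delta$. Integrating (EC.2) gives
$$\big|\mathcal E(g)-\tfrac12\langle wr,r\rangle\big|\le C\delta^{2+\gamma},\quad \|a-wr\|_\infty\le C\delta^{1+\gamma},\quad \|w_t-w\|_\infty\le C(\delta^\gamma+\tau_t^\gamma).\tag{EC.3}$$
The density bound also gives $\mathbb E[W_t^2|X=x]\le A/\tau_t$.

The bandwidths grow geometrically across levels, with $\tau_T\le1/\log n$. Moreover, $\delta$ is polynomially small and $\gamma>0$. Therefore
$$\sum_{t\le T}(\delta^\gamma+\tau_t^\gamma)=o(1).\tag{EC.4}$$

For a random function $v$, define $\|v\|_*=\sup_x(\mathbb Ev(x)^2)^{1/2}$. For deterministic $v$, this is the supremum norm. The kernel bound and Minkowski's inequality give $\|P_tv\|_*\le C\|v\|_*$.

**Lemma EC.2 (Stability).** *Let $v_t\in V_{j(t)}$, and define*
$$z_t=v_t-\eta P_t\sum_{s<t}w_sz_s .$$
*Then $\|z_t\|\le C\max_{s\le t}\|v_s\|$. This holds in $\|\cdot\|_2$ for deterministic inputs and in $\|\cdot\|_*$ for bounded random inputs.*

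*Proof.* Let $H_tv=v-\eta P_t(wv)$ for $v\in V_{j(t)}$. On each level-$j(t)$ cube $Q$, this operator is self-adjoint with spectrum in $[0,\kappa]$. Hence
$$\|H_tv\|_{L^2(Q)}\le\kappa\|v\|_{L^2(Q)}.\tag{EC.5}$$
We claim that, in both norms,
$$\|H_t\cdots H_{s+1}v\|\le C2^{-(t-s)/k}\|v\|\qquad\text{for }v\in V_{j(s)}.\tag{EC.6}$$
For $\|\cdot\|_2$, this is immediate from (EC.5).

For $\|\cdot\|_*$, let $|v|_j=\max_Q(2^{jp}\,\mathbb E\int_Qv^2)^{1/2}$, where $Q$ ranges over level-$j$ cubes. We have $|v|_j\le\|v\|_*$ and $|v|_{j+1}\le2^{p/2}|v|_j$. On $V_j$ we also have $\|v\|_*\le C|v|_j$. By (EC.5), each step contracts the norm of its own level by $\kappa$. There are at most $1+(t-s)/k$ changes of level. Since $\kappa^k2^{p/2}\le1/2$, (EC.6) follows.

Now let $y_t=\sum_{s\le t}z_s$, with $y_0=0$. Then
$$y_t=H_ty_{t-1}+v_t-\eta P_t\sum_{s<t}(w_s-w)z_s .$$
Unroll this recursion and apply (EC.3), (EC.4), and (EC.6):
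$$\max_{s\le t}\|y_s\|\le C\max_{s\le t}\|v_s\|+o(1)\max_{s\le t}\|z_s\|.$$
Since $z_s=y_s-y_{s-1}$, the last term can be absorbed. ∎

## EC.2. Proofs in Section 4

### EC.2.1. Section 4.1: Upper Bound

**Proof of Proposition 1.**

*Step 1: The means converge.* Let $\bar\Delta_t=\mathbb E\Delta_t$, $u_t=\sum_{s\le t}\bar\Delta_s$, and $e_t=r-u_t$. Batch $t$ is independent of the earlier increments, so (1) gives
$$\bar\Delta_t=\eta P_t\Big[a-\sum_{s<t}w_s\bar\Delta_s\Big]=\eta P_t[we_{t-1}+\xi_t],\qquad \xi_t=a-wr-\sum_{s<t}(w_s-w)\bar\Delta_s .$$
Lemma EC.2, with inputs $\eta P_ta$, yields $\|\bar\Delta_t\|_\infty\le C\delta$.

Because $g\in V_I$, we have $\|r-P_tr\|_2=\|f-P_tf\|_2\le C2^{-\beta j(t)}$. Also,
$$u_t-P_tr=H_t(u_{t-1}-P_tr)+\eta P_t\big[w(r-P_tr)+\xi_t\big].$$
With $\Xi=\max_t\|\xi_t\|_2$, (EC.5) implies
$$\|e_t\|_2\le\kappa\|e_{t-1}\|_2+C2^{-\beta j(t)}+\Xi .$$
Set $\epsilon_t=\delta\,2^{-\beta(j(t)-I)}$, which is at least $2^{-\beta j(t)}$. Since $\|e_0\|_2\le\delta$ and $\kappa^k\le2^{-(\beta+1)}$, summing the recursion gives
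$$\|e_t\|_2+\|\bar\Delta_t\|_2\le C(\epsilon_t+\Xi).\tag{EC.7}$$

For $l\in\{1,2\}$, the quantity $\tau_t^\gamma\epsilon_t^l$ is geometric in $j(t)$. It is therefore largest at $t=1$ or $t=T$. Using $\tau_1\lesssim\delta^2\le\delta$ and $\tau_T\le1$, we obtain
$$(\delta^\gamma+\tau_t^\gamma)\,\epsilon_t^l\lesssim\delta^{l+\gamma}+\epsilon_T^l .\tag{EC.8}$$
This is where it matters that each increment keeps its own bandwidth.

By (EC.3) and (EC.7),
$$\Xi\le C\delta^{1+\gamma}+C\sum_s(\delta^\gamma+\tau_s^\gamma)(\epsilon_s+\Xi).$$
Absorb the $\Xi$ on the right using (EC.4), and then apply (EC.8) and (EC.7):
$$\Xi+\|e_T\|_2\lesssim\delta^{1+\gamma}+\epsilon_T.\tag{EC.9}$$

*Step 2: Bias of the correction.* The two runs and the last batch are independent. Hence
$$\mathbb E\widehat G=\langle a,u_T\rangle-\tfrac12\sum_{s,t}\langle w_{s\wedge t}\bar\Delta_s,\bar\Delta_t\rangle .$$
Completing the square gives
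$$\mathbb E\widehat G-\tfrac12\langle wr,r\rangle=-\tfrac12\langle we_T,e_T\rangle+\langle a-wr,u_T\rangle-\tfrac12\sum_{s,t}\langle(w_{s\wedge t}-w)\bar\Delta_s,\bar\Delta_t\rangle .$$
The first term is controlled by (EC.9). The second is $\lesssim\delta^{2+\gamma}$ in absolute value, since $\|u_T\|_2\le CT\delta$. By (EC.3) and (EC.7), each summand of the third is at most
$$C(\delta^\gamma+\tau_{s\wedge t}^\gamma)(\epsilon_{s\wedge t}^2+\Xi^2)$$
in absolute value. Now (EC.8), (EC.9), and the first bound in (EC.3) give
$$|\mathbb E\widehat G-\mathcal E(g)|\lesssim\delta^{2+\gamma}+\epsilon_T^2.\tag{EC.10}$$

*Step 3: Variance of the correction.* Put $\sigma=\delta/\sqrt{\nu_1}\ge1$. For a fresh observation, define
$$Y_t=S-\sum_{s<t}W_s\Delta_s(X),\qquad \Gamma=\max_t\sup_x\big(\mathbb E[Y_t^2|X=x]\big)^{1/2}.$$
The expectation includes the earlier batches. All variables are bounded for fixed $n$, so $\Gamma<\infty$.

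Let $M_t$ be $\Delta_t$ minus its conditional mean given the earlier batches. These are martingale differences with values in $V_{j(t)}$. By (1) and the kernel bound,
$$\|M_t\|_*\le C\Gamma\sqrt{\nu_t},\qquad \mathbb E\langle\psi,M_t\rangle^2\le \frac{A\Gamma^2}{N}\|\psi\|_2^2\tag{EC.11}$$
for every deterministic $\psi$.

The centered increments $Z_t=\Delta_t-\bar\Delta_t$ satisfy
$$Z_t=M_t-\eta P_t\sum_{s<t}w_sZ_s.$$
Since $\nu_t$ is nondecreasing, Lemma EC.2 gives $\|Z_t\|_*\le C\Gamma\sqrt{\nu_t}$. Together with $\|\bar\Delta_t\|_\infty\le C\delta\le C\sigma\sqrt{\nu_t}$, this gives $\|\Delta_t\|_*\le C(\sigma+\Gamma)\sqrt{\nu_t}$.

Given $X=x$, the variables $W_s$ and $\Delta_s(x)$ are independent. Minkowski's inequality therefore yields
$$\Gamma\le1+\sum_s\sqrt{A/\tau_s}\,\|\Delta_s\|_*\le1+\frac{CT}{(\log n)^{3/2}}(\sigma+\Gamma).$$
As $T=O(\log n)$, we conclude that
$$\Gamma\le C\sigma,\qquad \|\Delta_t\|_*\le C\sigma\sqrt{\nu_t}.\tag{EC.12}$$

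By linearity, $Z_t=\sum_{s\le t}B_{ts}M_s$ for deterministic operators $B_{ts}:V_{j(s)}\to V_{j(t)}$. Lemma EC.2, applied with a single nonzero input, bounds their $L^2$ operator norms by $C$. Orthogonality of martingale differences and (EC.11) give
$$\operatorname{Var}\langle\psi,\Delta_t\rangle=\sum_{s\le t}\mathbb E\langle B_{ts}^*\psi,M_s\rangle^2\lesssim\frac{\sigma^2}{N}\|\psi\|_2^2.\tag{EC.13}$$
The same bounds hold for the second run.

We now decompose the variance of $\widehat G$ by conditioning on both runs. Given $X=x$, the three factors of $W_{s\wedge t}\Delta_s(x)\Delta'_t(x)$ are independent. By (EC.12), their product has second moment at most
$$C\sigma^4\nu_s\nu_t/\tau_{s\wedge t}\le C\sigma^4\nu_T.$$
The terms $S\Delta_t(X)$ obey the same final bound. Hence
$$\mathbb E\operatorname{Var}(\widehat G\mid\Delta,\Delta')\lesssim\sigma^4\nu_T/N.$$

The conditional mean of $\widehat G$ is
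$$\sum_t\langle a,\Delta_t\rangle-\tfrac12\sum_{s,t}\langle w_{s\wedge t}\Delta_s,\Delta'_t\rangle.$$
By (EC.13), each linear term has variance $\lesssim\sigma^2\delta^2/N\le\sigma^4\nu_T/N$. For a bilinear term, condition on the first run and apply (EC.13) twice:
$$\operatorname{Var}\langle w_{s\wedge t}\Delta_s,\Delta'_t\rangle\lesssim\frac{\sigma^2}N\big(\mathbb E\|\Delta_s\|_2^2+\|\bar\Delta_t\|_2^2\big)\lesssim\frac{\sigma^4\nu_T}{N}.$$
There are $O((\log n)^2)$ terms in all. Thus
$$(\operatorname{Var}\widehat G)^{1/2}\lesssim\sigma^2\sqrt{\nu_T/N}=\delta^2\,2^{(J/2-I)p}.\tag{EC.14}$$

*Step 4: Conclusion.* Write
$$\widehat\theta-\widehat{\mathcal R}(f)=\big(\widehat{\mathcal R}(g)-\widehat{\mathcal R}(f)-\mathcal E(g)\big)+\big(\mathcal E(g)-[\widehat G]\big).\tag{EC.15}$$
The loss is $1$-Lipschitz. On the event of Lemma EC.1, the first term thus has conditional root mean square at most $\delta/\sqrt{n_0}\le\sigma^2\sqrt{\nu_T/N}$. Since $\mathcal E(g)\in[0,1]$, clipping can only reduce the second term, which is then bounded by (EC.10) and (EC.14).

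Off that event, the left side is at most $2$ in absolute value. This adds at most $2/n\le2\sigma^2\sqrt{\nu_T/N}$ to the root mean square. Finally, $\epsilon_T=\delta2^{-\beta(J-I)}$ and $\delta\lesssim\delta_0$. ∎

**Proof of Theorem 1.** The chosen levels satisfy the conditions of Proposition 1 for large $n$. The quantities $\delta_0^2$, $2^{-2\beta I}$, and $2^{Ip}/N$ all have order $N^{-2\beta/(2\beta+p)}$. For $\gamma>0$, the proposition therefore bounds the left side of (4), up to logarithmic factors, by
$$N^{-(2+\gamma)\beta/(2\beta+p)}+2^{-2\beta J}+2^{Jp/2}/N.$$
The choice of $J$ gives $2^{-2\beta J}\lesssim n^{-4\beta/(4\beta+p)}+n^{-2\beta/p}$ and $2^{Jp/2}/N\le N^{-4\beta/(4\beta+p)}$. This proves (4).

For $\gamma=0$, we have $\alpha=2\beta/(2\beta+p)$. Lemma EC.1, (EC.1), and (EC.15) with $\widehat G=0$ give the bound $C(\delta^2+\delta/\sqrt{n_0}+1/n)\lesssim n^{-\alpha}$.

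Inequality (5) follows because $\operatorname{Var}\widehat{\mathcal R}(f)\le1/n_0$. For (6), note that $\widehat{\mathcal R}(q)-\widehat{\mathcal R}(f)$ has mean $\mathcal E(q)$. By (EC.1), its variance is at most $\mathbb E(q-f)^2/n_0\le2A\mathcal E(q)/n_0$. Combine this with (4). ∎

### EC.2.2. Section 4.2: Lower Bound

**Proof of Theorem 2.**

*Step 1: A family of distributions.* Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one near $\rho$ and zero near the endpoints.

Partition the feature space into $K^p$ equal cubes. Let $\varphi_Q$ be the copy of $\varphi$ rescaled to the cube $Q$, and put $\epsilon=c_0K^{-\beta}$. Let $X$ be uniform. For $x\in Q$, set
$$F(y|x)=y+\chi(y)\Big[\omega_Q(y-\rho)+\zeta\epsilon^{1+\gamma}\sin\frac{y-\rho}\epsilon-\epsilon z_Q\varphi_Q(x)\Big],\tag{EC.16}$$
where $|\omega_Q|\le\omega_0$, $0\le\zeta\le\omega_0$, and $|z_Q|\le1$.

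We check that these laws belong to $\mathcal P_0$ when $c_0$ and $\omega_0$ are small constants and $K$ is large. The density is $1+O(\omega_0+\epsilon)$, so it lies in $[1/2,2]$. One of its terms is $\chi(y)\zeta\epsilon^\gamma\cos((y-\rho)/\epsilon)$. This term has $\gamma$-Hölder constant $O(\omega_0)$, because
$$\epsilon^\gamma\min\{2,|y-y'|/\epsilon\}\le2|y-y'|^\gamma.$$
All other terms have Lipschitz constant $O(\omega_0+\epsilon)$. Assumption 1(ii) follows.

Let $U_Q$ be the inverse of the map $u\mapsto(1+\omega_Q)u+\zeta\epsilon^\gamma\sin u$. It vanishes at zero, and its derivatives of each fixed positive order are uniformly bounded. On $Q$, the quantile is
$$f(x)=\rho+\epsilon\,U_Q\big(z_Q\varphi_Q(x)\big).$$
The function $f-\rho$ vanishes near the cube boundaries, and its derivatives of order $l\le\lfloor\beta\rfloor+1$ are $O(\epsilon K^l)$. Hence $f\in\mathcal H^\beta(B_0)$ for small $c_0$.

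By (EC.1), a change of variables, and integration by parts,
$$\mathcal E(q_0)=\frac{\epsilon^2}{K^p}\sum_Q\Phi_Q,\qquad \Phi_Q=\int_{[0,1]^p}\int_0^{z_Q\varphi(x)}U_Q(v)\,dv\,dx .\tag{EC.17}$$

*Step 2: Matching moments.* In each construction below, one scalar $\vartheta_Q\in[-1,1]$ varies per cube. These scalars are drawn independently from one of two priors. Either $z_Q=\vartheta_Q$, in which case we put $\upsilon=\epsilon$, or $\omega_Q=\omega_0\vartheta_Q$, in which case we put $\upsilon=1$.

In both cases, (EC.16) is affine in $\vartheta_Q$. The density can thus be written as $\pi_0(y|x)(1+\vartheta_Q\psi(x,y))$, where $|\psi|\le C\upsilon$ and $\int\psi\,\pi_0\,dy=0$.

Condition on the features, so that the cubes are independent under each prior. Suppose $Q$ holds $n_Q$ observations. Relative to the law with $\vartheta_Q=0$, their demands have mixture density
$$\sum_{\mathcal S}\mathbb E[\vartheta_Q^{|\mathcal S|}]\prod_{i\in\mathcal S}\psi(X_i,D_i),$$
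where $\mathcal S$ ranges over subsets of these observations. The products are orthogonal under that reference law.

Suppose the two priors have the same first $L$ moments. Let $d_Q$ be the $L^2$ distance between the two mixture densities under the reference law. Then
$$d_Q^2\le4\sum_{l>L}\binom{n_Q}l(C\upsilon)^{2l}.$$
Put $\lambda=C^2nK^{-p}\upsilon^2$. Since $\mathbb E\binom{n_Q}l\le(nK^{-p})^l/l!$, we obtain
$$\mathbb E\,d_Q^2\le8\lambda^{L+1}\qquad\text{whenever }\lambda\le1.\tag{EC.18}$$
The total variation distance between the two mixtures of the full sample is therefore at most
$$\tfrac12\sum_Q\mathbb E\,d_Q\le K^p\sqrt{2\lambda^{L+1}}.\tag{EC.19}$$

We also need an elementary fact. If $H$ is not a polynomial on $[-1,1]$, then for every $L$ there are two priors on $[-1,1]$ with the same first $L$ moments and different means of $H$. Indeed, the functions $1,\vartheta,\dots,\vartheta^L,H$ are linearly independent on some set of $L+2$ points. Choose signed weights on those points that annihilate the monomials but not $H$. Their positive and negative parts have equal mass, and normalizing them gives the priors.

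*Step 3: Three constructions.* Let $\iota'>0$ be small. We use a construction whose exponent attains the minimum in (3). Write $g_n$ for the gap between the two prior means of $\mathcal E(q_0)$. Constants in this step may depend on $\iota'$.

(I) *Suppose $\alpha=4\beta/(4\beta+p)$.* Take $K=\lceil n^{2/(4\beta+p)+\iota'}\rceil$, $\omega_Q=\zeta=0$, and $z_Q=\vartheta_Q$. The first prior is the point mass at zero. The second is uniform on $\{-1,1\}$.

Here $L=1$, and $d_Q^2$ is a chi-squared divergence. By (EC.18), the Kullback–Leibler divergence of the second mixture from the first is at most
$$8K^p\lambda^2\le Cn^2K^{-p-4\beta}\to0.$$
By (EC.17), $\mathcal E(q_0)$ is constant under each prior, and $g_n=\epsilon^2\|\varphi\|_2^2/2$. Since $2\beta/(4\beta+p)<1/2$, we have $\epsilon/\sqrt n=o(g_n)$ for small $\iota'$.

(II) *Suppose $\alpha=2\beta/p$.* This forces $\beta\le p/4$. Take $K=\lceil n^{1/p+\iota'}\rceil$, $\zeta=0$, $z_Q=1$, and $\omega_Q=\omega_0\vartheta_Q$. Then $\lambda\le Cn^{-p\iota'}$, so (EC.19) tends to zero for a large fixed $L$. In this case
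$$\Phi_Q=\frac{\|\varphi\|_2^2}{2(1+\omega_0\vartheta_Q)},$$
which is not a polynomial in $\vartheta_Q$. Step 2 provides priors with $g_n\ge c\epsilon^2$.

Under either prior, $\mathcal E(q_0)$ has standard deviation $O(\epsilon^2K^{-p/2})=o(g_n)$. Since $\beta/p\le1/4$, we again have $\epsilon/\sqrt n=o(g_n)$ for small $\iota'$.

(III) *Suppose $\alpha=(2+\gamma)\beta/(2\beta+p)$.* Comparison with the first term of (3) gives $4\gamma\beta\le(2-\gamma)p$, and hence $2\gamma\beta<p$.

Take $K=\lceil n^{1/(2\beta+p)+\iota'}\rceil$, $\omega_Q=0$, and $z_Q=\vartheta_Q$. Then $\lambda\le Cn^{-(2\beta+p)\iota'}$, so (EC.19) tends to zero for a large fixed $L\ge2$.

Put $\zeta'=\zeta\epsilon^\gamma$. The identity $U_Q(v)=v-\zeta'\sin U_Q(v)$ gives $|U_Q(v)-v+\zeta'\sin v|\le\zeta'^2$. Therefore
$$\Big|\Phi_Q-\tfrac12\|\varphi\|_2^2\,\vartheta_Q^2+\zeta'H(\vartheta_Q)\Big|\le\zeta'^2,\qquad H(\vartheta)=\int\big(1-\cos(\vartheta\varphi(x))\big)dx .$$
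The function $H$ is entire, nonconstant, and bounded on the real line. It is therefore not a polynomial on $[-1,1]$.

Choose priors that match $L$ moments and whose means of $H$ differ by some $c_L>0$. Set $\zeta=\min\{\omega_0,c_L/4\}$. The quadratic terms have equal means, so
$$g_n\ge\epsilon^2(c_L\zeta'-2\zeta'^2)\ge c\,\epsilon^{2+\gamma}.$$
The inequality $2\gamma\beta<p$ has two consequences. First, the prior standard deviation $O(\epsilon^2K^{-p/2})$ is $o(g_n)$. Second, $(1+\gamma)\beta/(2\beta+p)<1/2$, so $\epsilon/\sqrt n=o(g_n)$ for small $\iota'$.

*Step 4: Part (a).* In each case, $g_n\ge cn^{-\alpha-3\beta\iota'}$ and $\mathcal E(q_0)\le C\epsilon^2$. Taking also $\iota'<\iota/(3\beta)$ gives
$$M\sqrt{\mathcal E(q_0)/n}+n^{-\alpha-\iota}=o(g_n)$$
uniformly over the supports of the priors.

Given an estimator, test between the priors by choosing the prior mean of $\mathcal E(q_0)$ nearer to the estimate. By Chebyshev's inequality, each error probability of this test is at most the estimator's worst-case failure probability plus $o(1)$. The total variation distance between the mixtures tends to zero, so the two error probabilities sum to at least $1-o(1)$. This proves (a).

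*Step 5: Part (b).* In (EC.16), take $z_Q=\zeta=0$ and $\omega_Q=\omega$ on every cube. Then $f\equiv\rho$ and
$$\theta=(1-\rho)\int_0^\rho F(y)\,dy+\rho\int_\rho^1(1-F(y))\,dy.$$
This is affine in $\omega$ with a strictly negative slope. The samples under $\omega=0$ and $\omega=cn^{-1/2}$ have Kullback–Leibler divergence at most $Cc^2$. For small $c$, their total variation distance is at most $1/2$. The two-point argument gives a lower bound of order $n^{-1/2}$.

It remains to treat $\alpha+\iota<1/2$. Given $\widetilde\theta$, subtract it from the sample average of $\ell(\rho,D_i)$ to estimate $\mathcal E(q_0)$. The mean absolute error of this estimate is at most $\mathbb E|\widetilde\theta-\theta|+n^{-1/2}$. By (a), its supremum over $\mathcal P_0$ is at least $n^{-\alpha-\iota}/3$ for large $n$. This proves (b).

*Step 6: Part (c).* Take $\omega_Q=\zeta=0$ and independent uniform signs $z_Q$. Let $K=\lceil C_1n^{1/(2\beta+p)}\rceil$, with $C_1$ so large that $\lambda\le1/8$. By (EC.18) with $L=0$, flipping one sign changes the law of the sample by at most $1/2$ in total variation.

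For $x\in Q$, the sign of $\widetilde q(x)-\rho$ therefore differs from $z_Q$ with probability at least $1/4$. Since $f(x)=\rho+\epsilon z_Q\varphi_Q(x)$, the prior average of $\mathbb E(\widetilde q(x)-f(x))^2$ is at least $\epsilon^2\varphi_Q(x)^2/4$. Integrate over $x$ and apply (EC.1). ∎

## EC.3. Proofs in Section 5

**Proof of Theorem 3.** Since $\gamma\le1$, the condition $\beta>p/(2+2\gamma)$ implies $\beta>p/4$. All three terms in (3) then exceed $1/2$. By (4),
$$\sqrt n(\widehat\theta-\theta)=\sqrt n\big(\widehat{\mathcal R}(f)-\theta\big)+o_P(1)$$
uniformly over $\mathcal P$.

The variable $\ell(f(X),D)$ lies in $[0,1]$ and has a density bounded by $A/\rho+A/(1-\rho)$. Its variance is therefore bounded away from zero. The Berry–Esseen theorem and $n_0/n\to1$ give uniform asymptotic normality. By Lemma EC.1 and the Lipschitz property of $\ell$, the statistic $\widehat\varsigma^2$ is uniformly consistent for this variance. ∎

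**Proof of Theorem 4.** The conditions of Proposition 1 hold. Up to logarithmic factors, $\delta_0$ has order $n^{-2\beta/(3p)}+n^{-1/6}$. Moreover,
$$2^{-2\beta(J-I)}\lesssim n^{-2\beta/(3p)}\lesssim\delta_0,\qquad 2^{(J/2-I)p}\lesssim n^{-1/6}\lesssim\delta_0 .$$
With $\gamma=1$, Proposition 1 gives
$$\|\widehat\theta-\widehat{\mathcal R}(f)\|_{L^2(P)}\lesssim\delta_0^3\lesssim n^{-2\beta/p}+n^{-1/2}.$$
Adding $\|\widehat{\mathcal R}(f)-\theta\|_{L^2(P)}\le n_0^{-1/2}$ completes the proof. ∎
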